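\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\bm\Theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Solving extended normal equations from few rows and columns without knowing their norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized double and triple Kaczmarz algorithms sample rows and columns by their norms, and computing these norms requires every entry of the matrix. We show that the regularized extended normal equations $(\mb A^\top\mb A+\lambda\mb I)\mb x=\mb A^\top\mb b-\mb c$, which include ridge regression, can be solved approximately with {\it no prior information} about $\mb A$. For {\it arbitrary} $\mb A\in\R^{m\times n}$ and $\lambda>0$, our algorithm approximates the pair $(\mb b-\mb A\mb x,\sqrt\lambda\,\mb x)$ to relative error $\eps$ with probability $9/10$. It reads $\tO((1+\Gamma_\lambda)/\eps^2)$ rows and columns in expectation, where $\Gamma_\lambda=\ln\det(\mb I+\mb A^\top\mb A/\lambda)$ is within a factor $1+\ln(1+\|\mb A\|_2^2/\lambda)$ of the effective dimension. The algorithm uses exact arithmetic and stores $\tO(1+\Gamma_\lambda)$ vectors. For $1\lesssim\Gamma_\lambda\lesssim\eps^2\min\{m,n\}$, the number of entries read is worst-case optimal up to logarithmic factors. For $\lambda=0$ and rank $r$, given a lower bound on the smallest nonzero singular value, we obtain a normwise error bound from $r/\eps^2$ rows and columns, up to logarithmic factors. We also show that the exponential convergence of the double and triple Kaczmarz algorithms is impossible without information about $\mb A$.
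\end{abstract}

\section{Introduction}

Let $\mb A\in\R^{m\times n}$, $\mb b\in\R^m$, $\mb c\in\R^n$ and $\lambda\ge0$. This paper concerns the linear system
\begin{equation}\label{ene}
(\mb A^\top\mb A+\lambda\mb I)\mb x=\mb A^\top\mb b-\mb c .
\end{equation}
For $\lambda=0$ these are the extended normal equations \cite{calandra}, and for $\lambda>0$ and $\mb c=\mb 0$ this is ridge regression. Du and Sun \cite{dusun} studied the case $\lambda=0$ for matrices so large that a full matrix-vector product is out of reach. Building on \cite{sv,zf}, they gave randomized double and triple Kaczmarz (RDK and RTK) algorithms that converge exponentially for every $\mb A$, at a rate that does not involve $m$ or $n$. Both algorithms pick rows and columns with probabilities proportional to their squared norms. Unless these norms are supplied, computing them costs as much as the product that was to be avoided. We ask what can be done when $\mb b$ and $\mb c$ are given, nothing is known about $\mb A$, and every row or column that is read is counted.

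The methods we know of avoid this question or answer it only in part. Sketching and preconditioning methods exploit a small effective dimension or a low-rank structure, but read the whole matrix \cite{acw,ds}. Length-squared sampling methods, including the quantum-inspired regression algorithms, assume that the norms have been precomputed \cite{fkv,gst,cchlw}. Uniform sampling requires incoherence \cite{chiu}. For positive semidefinite matrices the diagonal shows where large entries can lie, and sublinear algorithms for kernel and ridge regression are known \cite{mm,mw,bcw}. A consistent system $\mb A\mb x=\mb b$ of exact rank $r$ can be solved from $O(r)$ rows and columns \cite{ms}, but this covers neither least squares nor matrices of only approximately low rank. Finally, one can sample according to the entries of the current iterate \cite{chw,cjst,ww}. This needs no norms, but the variance of one such sample of $\mb A\mb x$ is of order $\|\mb A\|_\F^2\|\mb x\|_2^2$, which for (\ref{ene}) leads to costs proportional to $\|\mb A\|_\F^2/\lambda$.

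The obstacle is that a single huge entry can be hidden anywhere in $\mb A$. No algorithm can approximate $\mb A$ without reading a constant fraction of it. We show that the solution of (\ref{ene}) can be approximated nevertheless. For $\lambda>0$, let $\mb x_\lambda$ be this solution and $\mb z_\lambda=\mb b-\mb A\mb x_\lambda$. In terms of the singular values $\sigma_j$ of $\mb A$, put
$$
d_\lambda=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad
\Gamma_\lambda=\sum_j\ln\Big(1+\frac{\sigma_j^2}{\lambda}\Big).
$$
The number $d_\lambda$ is the effective dimension, and $d_\lambda\le\Gamma_\lambda\le d_\lambda(1+\ln(1+\|\mb A\|_2^2/\lambda))$. Our main result, Theorem \ref{main}, is an algorithm that reads $\tO((1+\Gamma_\lambda)/\eps^2)$ rows and columns in expectation and, with probability $9/10$, returns $\mb z$ and $\mb x$ such that
\begin{equation}\label{goal}
\|\mb z-\mb z_\lambda\|_2^2+\lambda\|\mb x-\mb x_\lambda\|_2^2\le\eps^2\big(\|\mb z_\lambda\|_2^2+\lambda\|\mb x_\lambda\|_2^2\big).
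\end{equation}
The matrix is arbitrary, and the algorithm is not told $\Gamma_\lambda$ or any bound on $\mb A$. If $\sigma_j=2^{-j}$ and $\lambda\le1/2$, for example, then $\Gamma_\lambda=O(\ln^2(1/\lambda))$, whereas $\|\mb A\|_\F^2/\lambda$ is of order $1/\lambda$.

For ridge regression, the bracket on the right of (\ref{goal}) is the minimum of $\|\mb A\mb x-\mb b\|_2^2+\lambda\|\mb x\|_2^2$. So we obtain the coefficients, the fitted values and the optimal value. With $\mb z=\mb b-\mb A\mb x$, the bound (\ref{goal}) would be exactly the usual $(1+\eps^2)$-approximation guarantee. Our one relaxation is that $\mb z$ is a separate output. Theorem \ref{obj} shows that a sublinear algorithm is impossible without it, and Theorem \ref{low} shows that our cost is optimal up to logarithmic factors when $1\lesssim\Gamma_\lambda\lesssim\eps^2\min\{m,n\}$. Theorem \ref{zero} treats $\lambda=0$, given a lower bound on the smallest nonzero singular value.

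The algorithm grows a subspace from the right-hand side. It stops when the explored part of the matrix nearly maps into the subspace, and no vector of the subspace has much weight on the unexplored part. That part then has little effect on the solution, however large its entries are. We borrow the acceptance rule and determinant count of online row sampling \cite{cmp}, the binary merging schedule of Bentley and Saxe \cite{bs}, sampled matrix products \cite{dkm}, and sampling by the squared entries of a vector \cite{chw}. The new ingredients are a way to run online sampling on columns that are never read, and a test of the stopping condition whose total cost is nearly linear in $\Gamma_\lambda$.

Section 2 introduces the sampling step, which we call a probe. Section 3 presents the solvers and their analysis, Section 4 proves the lower bounds, and Section 5 concludes.

{\it Notation and preliminary}. We write $[N]=\{1,\ldots,N\}$, $\mb e_j$ for a coordinate vector, $\mb A^\dag$ for the pseudoinverse, $\sigma_{\min}(\mb A)$ for the smallest nonzero singular value, and $\preceq$ for the semidefinite order. All projectors are orthogonal and all arithmetic is exact.

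We work with a more general system
\begin{equation}\label{sys}
\mb M\mb w=\mb f,\qquad \mb M=\mb I+\mb K\in\R^{N\times N},\qquad \mb K+\mb K^\top\succeq\mb 0,
\end{equation}
in which a {\it read} returns one column $\mb k_j$ of $\mb K$. For $\lambda>0$, the system (\ref{ene}) is the special case
\begin{equation}\label{emb}
N=m+n,\quad
\mb K=\frac1{\sqrt\lambda}\begin{bmatrix}\mb 0&\mb A\\-\mb A^\top&\mb 0\end{bmatrix},\quad
\mb f=\begin{bmatrix}\mb b\\-\mb c/\sqrt\lambda\end{bmatrix},\quad
\mb M^{-1}\mb f=\begin{bmatrix}\mb z_\lambda\\ \sqrt\lambda\,\mb x_\lambda\end{bmatrix},
\end{equation}
where a read is one row or one column of $\mb A$. Define
$$
\mb S=\mb I+\mb K\mb K^\top,\qquad \mb G=\mb M^{-1}\mb K,\qquad d=\tr(\mb K^\top\mb S^{-1}\mb K),\qquad\Gamma=\ln\det\mb S .
$$
In the case (\ref{emb}), $d=2d_\lambda$ and $\Gamma=2\Gamma_\lambda$. Since $\mb M\mb M^\top\succeq\mb S$, the matrix $\mb M$ is invertible and
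\begin{equation}\label{basic}
\|\mb M^{-1}\|_2\le1,\qquad\|\mb G\|_2\le1,\qquad\|\mb G\mb e_j\|_2^2\le\mb k_j^\top\mb S^{-1}\mb k_j,\qquad\|\mb G\|_\F^2\le d .
\end{equation}
For a target accuracy $0<\eps\le1/2$ we fix
$$L=\lceil2\ln(20N/\eps)\rceil,\qquad\tau=\frac1{800L}.$$
The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tO(\cdot)$ hides only powers of $\ln(N/\eps)$. For a probability vector $\mb p$, the notation $\mb D={\rm Sample}(\mb p,s)$ means that $\mb D$ is the average of $s$ independent copies of $\mb e_i\mb e_i^\top/p_i$, with $i$ drawn from $\mb p$.

We use two known concentration results. First, let $\mb 0\preceq\mb Z_s\preceq\mb I$ be an adapted sequence of $N\times N$ matrices with conditional means $\bar{\mb Z}_s=\E_{s-1}[\mb Z_s]$. Each of the statements
\begin{align}
\textstyle\sum_{s\le t}\mb Z_s&\textstyle\preceq2\sum_{s\le t}\bar{\mb Z}_s+L\mb I\quad\mbox{for all }t,\label{up}\\
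\textstyle\sum_{s\le t}\bar{\mb Z}_s&\textstyle\preceq2\sum_{s\le t}\mb Z_s+2L\mb I\quad\mbox{for all }t\label{down}
\end{align}
fails with probability at most $Ne^{-L}$. Indeed, for $u=\pm1$, the process $\tr\exp\sum_{s\le t}(u\mb Z_s-(e^u-1)\bar{\mb Z}_s)$ is a nonnegative supermartingale starting at $N$; see \cite{tropp11} and \cite[Corollary 3.3 and Lemma 5.8]{tropp12}. By Ville's inequality it stays below $e^L$ except with probability $Ne^{-L}$, and we have $e-1\le2$ and $1-e^{-1}\ge1/2$.

Second, let $\mb Y$ be a random $N_1\times N_2$ matrix with $\|\mb Y-\E\mb Y\|_2\le R$, $\|\E[\mb Y\mb Y^\top]\|_2\le v$ and $\|\E[\mb Y^\top\mb Y]\|_2\le v$. By the matrix Bernstein inequality \cite[Theorem 1.6]{tropp12}, the average $\widehat{\mb Y}$ of $s$ independent copies satisfies
\begin{equation}\label{bern}
\Pr\big(\|\widehat{\mb Y}-\E\mb Y\|_2\ge\eta\big)\le(N_1+N_2)\exp\Big(-\frac{s\eta^2}{2v+2R\eta/3}\Big).
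\end{equation}

\section{Randomized probing}

Online row sampling \cite{cmp} inspects each vector of a stream and keeps it with probability proportional to its leverage score relative to the vectors already kept. We cannot inspect every column, so we reverse the procedure. We choose the sampling probabilities $p_j$ freely, and then regard as processed exactly that fraction $\Delta_j$ of column $j$ for which $p_j$ is the correct sampling probability. The total processed fraction is $\theta_j\in[0,1]$, and we write $\Th=\diag(\bm\theta)$. Algorithm 1 gives one step. If $\mb k_j=\mb 0$, the quotient $\tau p_j/\ell_j$ is taken to be $+\infty$.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 1:} Probe$(\mb p)$ for a probability vector $\mb p\in\R^N$\\
\hline\noalign{\smallskip}
\qquad The state is $(\mb B,\bm\theta,\bm\pi,h)$, with initial value $(\mb I,\mb 0,\mb 0,0)$\\
\qquad Define $\ell_j=\mb k_j^\top\mb B^{-1}\mb k_j$, \ $\Delta_j=\min\{1-\theta_j,\ \tau p_j/\ell_j\}$ \ and \ $a_j=\Delta_j\ell_j/\tau$ \ for $j\in[N]$\\
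\qquad Draw $i$ from $\mb p$ and read $\mb k_i$\\
\qquad With probability $a_i/p_i$, {\it accept} $i$: set $\mb B\leftarrow\mb B+\tau\mb k_i\mb k_i^\top/\ell_i$ and $h\leftarrow h+1$\\
\qquad In either case, set $\theta_j\leftarrow\theta_j+\Delta_j$ and $\pi_j\leftarrow\pi_j+p_j$ for all $j\in[N]$\\
\bottomrule
\end{tabular*}
\end{center}

We write $p_j^t,\ell_j^t,\Delta_j^t,a_j^t$ for the quantities used in the $t$th probe, and $\mb B_t,\theta_j^t,\Th_t,\pi_j^t,h_t$ for the state after it. The vector $\bm\theta$ is only defined, and is never stored. Its entries are
$$\theta_j^t=\min\Big\{1,\ \sum_{s\le t}\tau p_j^s/\ell_j^s\Big\},$$
so $\theta_j^t$ can be evaluated whenever $\mb k_j$ is read. To do this, we store $\mb B^{-1}$ as the identity minus $h$ successive Sherman--Morrison corrections. For each of the $h+1$ values that $\mb B$ has taken, we also store the sum of the vectors $\mb p$ used with it. The storage, and the work per read, are then $O(N(h+1))$.

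The number $a_j^t$ is the conditional probability that the $t$th probe accepts $j$. It equals $p_j^t$ unless $\theta_j^t=1$. Hence
\begin{equation}\label{acc}
(1-\theta_j^t)p_j^t\le a_j^t\le p_j^t,\qquad \E_{t-1}[\mb B_t-\mb B_{t-1}]=\mb K(\Th_t-\Th_{t-1})\mb K^\top .
\end{equation}
Note that $\Th_t$ is determined before the $t$th draw. Theorem \ref{probe} says that few probes are accepted, and that the accepted columns account for the processed part $\mb K\Th$ of the matrix.

\begin{theorem}\label{probe}
Let $\mb K$ be as in $(\ref{sys})$, and consider a sequence of probes in which each $\mb p^t$ may depend on the earlier outcomes. Then
\begin{equation}\label{hits}
\Pr\big(\textstyle\sup_th_t>2(\Gamma+x)/\tau\big)\le e^{-x}\qquad\mbox{for all }x>0 .
\end{equation}
Let $\mb R_t$ project onto the orthogonal complement of the columns accepted in the first $t$ probes, and put $\alpha_j^t=\sum_{s\le t}a_j^s\le\pi_j^t$. With probability at least $1-3Ne^{-L}$, for all $t$ and $j$,
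\begin{gather}
\textstyle\sum_{i}\alpha_i^t\le2(h_t+L),\label{p1}\\
\|\mb R_t\mb K\Th_t\|_2\le1/20,\qquad\|\mb R_t\mb K\Th_t\mb e_j\|_2^2\le\tau\alpha_j^t,\label{p2}\\
\|\mb G\Th_t\mb e_j\|_2^2\le3\tau\alpha_j^t.\label{p3}
\end{gather}
\end{theorem}

\begin{proof}
Let $\mb C_t=\mb B_t+\mb K(\mb I-\Th_t)\mb K^\top$, so that $\mb C_0=\mb S$. Put $\mb E=\mb K(\Th_t-\Th_{t-1})\mb K^\top\succeq\mb 0$ and $\mb C=\mb C_{t-1}-\mb E\succeq\mb I$. Then $\mb C_t=\mb C+(\mb B_t-\mb B_{t-1})$, and the last term has rank at most one. By (\ref{acc}),
$$\E_{t-1}[\det\mb C_t]=(\det\mb C)\big(1+\tr(\mb C^{-1}\mb E)\big)\le\det(\mb C+\mb E)=\det\mb C_{t-1}.$$
Thus $\det\mb C_t$ is a nonnegative supermartingale starting at $e^\Gamma$. Each acceptance multiplies $\det\mb B$ by $1+\tau$, so $\det\mb C_t\ge\det\mb B_t\ge e^{\tau h_t/2}$. Ville's inequality gives (\ref{hits}).

The bound (\ref{p1}) is the scalar case of (\ref{down}), applied to $h_s-h_{s-1}$.

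The matrix $\mb B_{s-1}$ is positive definite and acts as the identity on the range of $\mb R_{s-1}$. Therefore $\mb B_{s-1}^{-1}\succeq\mb R_{s-1}$ and $\|\mb R_{s-1}\mb k_j\|_2^2\le\ell_j^s$. It follows that
$$\|\mb R_t\mb K\Th_t\mb e_j\|_2^2\le\theta_j^t\|\mb R_t\mb k_j\|_2^2\le\sum_{s\le t}\Delta_j^s\ell_j^s=\tau\alpha_j^t .$$
It also follows that $\mb Z_s=\tau^{-1}\mb R_{s-1}(\mb B_s-\mb B_{s-1})\mb R_{s-1}$ lies between $\mb 0$ and $\mb I$. Apply (\ref{down}) and multiply on both sides by $\mb R_t$. For $s\le t$ we have $\mb R_t\mb Z_s=\mb 0$ and $\mb R_t\mb R_{s-1}=\mb R_t$, so (\ref{acc}) gives
$$\mb R_t\mb K\Th_t\mb K^\top\mb R_t\preceq2\tau L\,\mb I=\mb I/400 .$$
Since $\Th_t^2\preceq\Th_t$, this proves (\ref{p2}).

For (\ref{p3}), take instead $\mb Z_s=(3\tau)^{-1}\mb S^{-1/2}(\mb B_s-\mb B_{s-1})\mb S^{-1/2}$ if $\mb B_{s-1}\preceq3\mb S$, and $\mb Z_s=\mb 0$ otherwise. From $\mb k_i\mb k_i^\top\preceq\ell_i^s\mb B_{s-1}$ we get $\mb Z_s\preceq\mb I$. Suppose that (\ref{up}) holds and that $\mb B_s\preceq3\mb S$ for all $s<t$. Then
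$$\mb B_t\preceq\mb I+2\mb K\Th_t\mb K^\top+3\tau L\,\mb S\preceq3\mb S .$$
By induction, $\mb B_t\preceq3\mb S$ for all $t$. Now (\ref{basic}) gives $\|\mb G\mb e_j\|_2^2\le3\ell_j^s$ for all $s$, and hence $\|\mb G\Th_t\mb e_j\|_2^2\le3\sum_{s\le t}\Delta_j^s\ell_j^s=3\tau\alpha_j^t$. The three failure probabilities add up to at most $(1+2N)e^{-L}$.
\end{proof}

\begin{remark}\label{mom}
By $(\ref{hits})$, the number $h$ of accepted probes satisfies $\E[h]=O(L(1+\Gamma))$ and $\E[h^2]=O(L^2(1+\Gamma)^2)$, however many probes are made.
\end{remark}

\section{Algorithms and main results}

\subsection{A solver with constant relative error}

We first solve $\mb M\mb u=\mb g$ to relative error $1/4$. Let $\mathcal W$ be spanned by $\mb g$ and the accepted columns. By (\ref{p2}), $\mb K\Th$ nearly maps into $\mathcal W$. What remains is to make $(\mb I-\Th)\mb u$ small for {\it every} unit vector $\mb u\in\mathcal W$.

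To test a subspace of $\mathcal W$, we probe according to its leverage scores. The vectors that vanish at all accepted indices pass the test, and they remain good afterwards because $\Th$ only increases. An acceptance may also enlarge $\mathcal W$, and testing all of $\mathcal W$ again each time would have quadratic cost. Testing one direction at a time does not suffice either, since the errors of many directions can add up. Algorithm 2 therefore keeps the tested vectors in at most $L$ mutually orthogonal blocks $\mathcal V_0,\mathcal V_1,\ldots$, which are merged and retested like the digits of a binary counter. It returns $\mb 0$ if $\mb g=\mb 0$ or if the system in its last line is singular.

\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 2:} Solve$(\mb g)$ for $\mb M\mb u=\mb g$\\
\hline\noalign{\smallskip}
\qquad Start a new probe state, and set $\mathcal W=\spn\{\mb g\}$ and $\mathcal V_0=\mathcal V_1=\cdots=\{\mb 0\}$\\
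\qquad {\bf for} $\nu=1,2,\ldots,$ as long as $\mathcal W\ne\mathcal V_0\oplus\mathcal V_1\oplus\cdots$, {\bf do}\\
\qquad\qquad If $h>N$, read all of $\mb K$ and return $\mb M^{-1}\mb g$\\
\qquad\qquad Choose a nonzero $\mb y\in\mathcal W$ orthogonal to all the blocks\\
\qquad\qquad Let $2^l$ be the largest power of two that divides $\nu$\\
\qquad\qquad Let $\mb Q$ project onto $\mathcal V=\spn\{\mb y\}\oplus\mathcal V_0\oplus\cdots\oplus\mathcal V_{l-1}$, and put $p_j=\mb Q_{jj}/\dim\mathcal V$\\
\qquad\qquad Call Probe$(\mb p)$ $800L^2\dim\mathcal V$ times, and let $\mathcal I$ be the set of indices they accept\\
\qquad\qquad Set $\mathcal V_0=\cdots=\mathcal V_{l-1}=\{\mb 0\}$ and $\mathcal V_l=\{\mb v\in\mathcal V: v_i=0\mbox{ for all }i\in\mathcal I\}$\\
\qquad\qquad Set $\mathcal W\leftarrow\mathcal W+\spn\{\mb k_i:i\in\mathcal I\}$\\
\qquad Let $\mb P$ project onto $\mathcal W$, and let $t$ be the total number of probes\\
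\qquad Set $\zeta=4\tau t+\dim\mathcal W$, \ $q_j=(4\tau\pi_j+\mb P_{jj})/\zeta$ \ and \ $\mb D={\rm Sample}(\mb q,\lceil2000L\zeta\rceil)$\\
\qquad Read the sampled columns, and return the $\mb u\in\mathcal W$ with $\mb u+\mb P\mb K\Th\mb D\mb u=\mb g$\\
\bottomrule
\end{tabular*}
\end{center}

The matrix $\mb K\Th\mb D$ involves only the sampled columns and their weights $\theta_j$, so it is available.

\begin{theorem}\label{solve}
Let $\mb K$ be as in $(\ref{sys})$ and $\mb g\in\R^N$. Algorithm $2$ makes $O(L^4(1+\Gamma))$ reads in expectation. With probability at least $1-9N^2e^{-L}$, its output satisfies
$$\|\mb u-\mb M^{-1}\mb g\|_2\le\tfrac14\|\mb M^{-1}\mb g\|_2 .$$
\end{theorem}

\begin{proof}
{\it Cost.} The blocks are always mutually orthogonal subspaces of $\mathcal W$. By induction, after round $\nu$ each block $\mathcal V_k$ has dimension at most $2^k$, and it is zero unless the binary digit of $\nu$ with weight $2^k$ is one. In particular, the block $\mathcal V_l$ overwritten in a round was zero, and $\dim\mathcal V\le2^l$.

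Consider the codimension in $\mathcal W$ of the sum of the blocks, which is initially one. In each round the choice of $\mb y$ lowers it by one. Each acceptance raises it by at most two, once through $\mathcal V_l$ and once through $\mathcal W$. So round $\nu$ can start only if $\nu\le1+2h$. If $\bar\nu$ is the number of completed rounds, then $\bar\nu\le1+2\min\{h,N\}$. Only the levels $l\le\log_2\bar\nu$ occur, and there are at most $\log_2(6N)\le L$ of them. Level $l$ occurs in at most $\bar\nu/2^l$ rounds. Hence
$$t\le800L^2\cdot L\bar\nu\le800L^3(1+2h).$$
The last line makes $O(t+L(1+h))$ further reads, and the early exit makes $N<h$. The bound on the expected cost follows from Remark \ref{mom}.

{\it The unprocessed part.} The early exit is exact, so suppose that it is not taken, and let $\Th$ denote the final weights. Fix a round and condition on the earlier ones. For a probe $s$ of this round, let $\mb Z_s=\mb Q\mb e_i\mb e_i^\top\mb Q/\mb Q_{ii}$ if it accepts $i$, and $\mb Z_s=\mb 0$ if it accepts nothing. By (\ref{acc}) and the monotonicity of the weights,
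$$\bar{\mb Z}_s\succeq\frac{\mb Q(\mb I-\Th_s)\mb Q}{\dim\mathcal V}\succeq\frac{\mb Q(\mb I-\Th)\mb Q}{\dim\mathcal V}.$$
Every $\mb v$ in the new block $\mathcal V_l$ satisfies $\mb Z_s\mb v=\mb 0$ for all probes of the round. Therefore (\ref{down}) implies $800L^2\,\mb v^\top(\mb I-\Th)\mb v\le2L\|\mb v\|_2^2$, and so
$$\|(\mb I-\Th)\mb v\|_2\le\frac{\|\mb v\|_2}{20\sqrt L}\qquad\mbox{for all }\mb v\in\mathcal V_l .$$
This holds in all rounds except with probability $(2N+1)Ne^{-L}$. At termination, $\mathcal W$ is the orthogonal sum of at most $L$ blocks, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{s1}
\|(\mb I-\Th)\mb P\|_2\le1/20 .
\end{equation}

{\it The final sample.} Condition on an outcome of the loop for which (\ref{p2}) and (\ref{p3}) hold, and put
$$\mb X=\begin{bmatrix}\mb G\Th\\(\mb I-\mb P)\mb K\Th\end{bmatrix}\in\R^{2N\times N}.$$
Since $\mathcal W$ contains the accepted columns, $\mb I-\mb P=(\mb I-\mb P)\mb R_t$. Thus
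\begin{equation}\label{s2}
\|(\mb I-\mb P)\mb K\Th\|_2\le1/20,\qquad\|\mb X\|_2^2\le2,\qquad\|\mb X\mb e_j\|_2^2+\|\mb P\mb e_j\|_2^2\le\zeta q_j .
\end{equation}
The vector $\mb q$ is a probability vector because $\sum_j\pi_j=t$. Let $\mb Y=\mb X\mb e_i\mb e_i^\top\mb P/q_i$, with $i$ drawn from $\mb q$. By (\ref{s2}),
$$\E\mb Y=\mb X\mb P,\qquad\|\mb Y\|_2\le\zeta/2,\qquad\E[\mb Y\mb Y^\top]\preceq\zeta\mb X\mb X^\top,\qquad\E[\mb Y^\top\mb Y]\preceq\zeta\mb P .$$
We apply (\ref{bern}) with $R=\zeta$, $v=2\zeta$ and $\eta=1/20$. Except with probability $3Ne^{-L}$,
\begin{equation}\label{s3}
\|\mb X(\mb D-\mb I)\mb P\|_2\le1/20 .
\end{equation}

{\it The error.} Let $\widehat{\mb M}=\mb I+\mb P\mb K\Th\mb D$, which maps $\mathcal W$ into itself. We have the identity
$$\mb I-\mb M^{-1}\widehat{\mb M}=\mb G(\mb I-\Th)+\mb G\Th(\mb I-\mb D)+\mb M^{-1}(\mb I-\mb P)\mb K\Th(\mb D-\mb I)+\mb M^{-1}(\mb I-\mb P)\mb K\Th .$$
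By (\ref{basic}) and (\ref{s1})--(\ref{s3}), each of the four terms has norm at most $1/20$ on $\mathcal W$. Hence
$$\|\mb u-\mb M^{-1}\widehat{\mb M}\mb u\|_2\le\tfrac15\|\mb u\|_2\qquad\mbox{for all }\mb u\in\mathcal W .$$
So $\widehat{\mb M}$ is injective on $\mathcal W$. As $\mb g\in\mathcal W$, there is exactly one $\mb u\in\mathcal W$ with $\widehat{\mb M}\mb u=\mb g$. It satisfies $\|\mb u-\mb M^{-1}\mb g\|_2\le\frac15\|\mb u\|_2$, and the triangle inequality gives the claim. The total failure probability is at most $(3N+(2N+1)N+3N)e^{-L}\le9N^2e^{-L}$.
\end{proof}

\subsection{The algorithm for the case $\lambda>0$}

We reach accuracy $\eps$ by iterative refinement with sampled residuals. The sampling error in a residual can be enormous, but it is small after multiplication by $\mb M^{-1}$. This is enough, because the error in Theorem \ref{solve} is relative to $\|\mb M^{-1}\mb g\|_2$ and does not involve $\|\mb g\|_2$. In Algorithm 3, if $\mb w^{k-1}=\mb 0$, we skip the probing and sampling and take $\mb g=\mb f$.

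\begin{center}
\begin{tabular*}{160mm}{l}
\toprule {\bf Algorithm 3:} Refinement for $\mb M\mb w=\mb f$\\
\hline\noalign{\smallskip}
\qquad Set $\mb w^0=\mb 0$ and $J=\lceil\log_2(1/\eps)\rceil$\\
\qquad {\bf for} $k=1,\ldots,J$ {\bf do}\\
\qquad\qquad Set $\xi=2^{-k}/5$, \ $\delta=2^{k-J}/40$ \ and \ $p_j=(w_j^{k-1})^2/\|\mb w^{k-1}\|_2^2$\\
\qquad\qquad From a new state, call Probe$(\mb p)$ until the number of calls is at least $8(h+L)/\xi^2$\\
\qquad\qquad Set $\mb D={\rm Sample}(\mb p,s)$ with $s=\lceil24\tau(h+L)/(\xi^2\delta)\rceil$\\
\qquad\qquad Read the sampled columns, and set $\mb g=\mb f-\mb w^{k-1}-\mb K\Th\mb D\mb w^{k-1}$\\
\qquad\qquad Set $\mb w^k=\mb w^{k-1}+{\rm Solve}(\mb g)$\\
\bottomrule
\end{tabular*}
\end{center}

\begin{theorem}\label{main}
Let $\mb K+\mb K^\top\succeq\mb 0$, $\mb f\in\R^N$, $0<\eps\le1/2$ and $\mb w_\star=(\mb I+\mb K)^{-1}\mb f$. With probability at least $9/10$, Algorithm $3$ gives $\|\mb w^J-\mb w_\star\|_2\le\eps\|\mb w_\star\|_2$. In expectation it makes
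$$O\big((1+\Gamma)(L\eps^{-2}+L^5)\big)$$
reads, performs $\tO(N(1+\Gamma)^2\eps^{-2})$ arithmetic operations, and stores $\tO(N(1+\Gamma))$ numbers. If a bound $\bar d\ge d$ is given, a variant with the same accuracy makes $O(\bar d\,\eps^{-2}+(1+\Gamma)L^5)$ reads in expectation.

In particular, for arbitrary $\mb A\in\R^{m\times n}$, $\mb b\in\R^m$, $\mb c\in\R^n$ and $\lambda>0$, vectors $\mb z$ and $\mb x$ satisfying $(\ref{goal})$ with probability at least $9/10$ can be computed from an expected number $\tO((1+\Gamma_\lambda)/\eps^2)$ of rows and columns of $\mb A$, with no other information about $\mb A$.
\end{theorem}

\begin{proof}
Fix an iteration $k$, condition on the earlier ones, and write $\mb w=\mb w^{k-1}$. Then
$$\mb M^{-1}\mb g=\mb w_\star-\mb w+\mb v,\qquad\mb v=\mb G(\mb I-\Th)\mb w+\mb G\Th(\mb I-\mb D)\mb w ,$$
where $\mb v=\mb 0$ if $\mb w=\mb 0$. Suppose that $\mb w\ne\mb 0$. The probing stops almost surely by (\ref{hits}), say after $t$ calls. Assume that (\ref{p1}) and (\ref{p3}) hold. By (\ref{acc}) and the stopping rule,
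$$t\sum_j(1-\theta_j)p_j\le\sum_j\alpha_j^t\le2(h+L)\le t\xi^2/4 .$$
Hence $\|\mb G(\mb I-\Th)\mb w\|_2\le\xi\|\mb w\|_2/2$. We also have $\|\mb G\Th\|_\F^2\le6\tau(h+L)$. Taking the expectation over $\mb D$ gives
$$\E\big[\|\mb G\Th(\mb I-\mb D)\mb w\|_2^2\big]\le\frac1s\sum_{j:\,p_j>0}\frac{w_j^2}{p_j}\|\mb G\Th\mb e_j\|_2^2\le\frac{\|\mb G\Th\|_\F^2\|\mb w\|_2^2}{s}\le\frac{\delta\xi^2}4\|\mb w\|_2^2 .$$
By Markov's inequality, $\|\mb v\|_2\le\xi\|\mb w\|_2$ except with total probability $\delta+3Ne^{-L}$. If the call of Solve also succeeds, then
$$\|\mb w^k-\mb w_\star\|_2\le\tfrac14\|\mb M^{-1}\mb g\|_2+\|\mb v\|_2\le\tfrac14\|\mb w-\mb w_\star\|_2+\tfrac54\xi\|\mb w\|_2 .$$
If $\|\mb w-\mb w_\star\|_2\le2^{1-k}\|\mb w_\star\|_2$, then $\|\mb w\|_2\le2\|\mb w_\star\|_2$, and the right side is at most $2^{-k}\|\mb w_\star\|_2$. The error bound follows by induction. Since $J\le\eps^{-2}$ and $e^L\ge400N^2\eps^{-2}$, the failure probability over all iterations is at most
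$$\sum_{k=1}^J\frac{2^{k-J}}{40}+12JN^2e^{-L}\le\frac1{20}+\frac{12}{400}<\frac1{10}.$$

By Remark \ref{mom}, iteration $k$ makes $O(L(1+\Gamma)4^k)$ probes and draws $O((1+\Gamma)2^{k+J})$ samples in expectation before calling Solve. These numbers sum to $O(L(1+\Gamma)\eps^{-2})$. The $J\le L$ calls of Solve add $O(L^5(1+\Gamma))$ reads.

Each read costs $O(N(h+1))$ operations, as explained in Section 2. In Algorithm 2 we keep an orthonormal basis of $\mathcal W$ adapted to the blocks, where $\dim\mathcal W\le\min\{N,h+1\}$. An acceptance then costs one Householder reflection and one Gram--Schmidt step. These, and the contribution of one sample to the projected system, also take $O(N(h+1))$ operations. Solving the projected system takes $O(N(h+1)^2)$. The bounds on work and storage now follow from Remark \ref{mom}.

If $\bar d$ is given, omit the probing line of Algorithm 3 and use $\Th=\mb I$ and $s=\lceil\bar d/(\xi^2\delta)\rceil$ there. By (\ref{basic}), $\E[\|\mb v\|_2^2]\le\delta\xi^2\|\mb w\|_2^2$, so the error analysis is unchanged. The sample sizes now sum to $O(\bar d\,\eps^{-2}+J)$. The last assertion of the theorem is the case (\ref{emb}).
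\end{proof}

\begin{remark}\label{median}
The failure probability can be lowered to any $\delta_0\in(0,1/10)$ in the usual way. Make $O(\ln(1/\delta_0))$ independent runs with accuracy $\eps/3$, and return the output whose median distance to all the outputs is smallest. This has accuracy $\eps$ whenever a majority of the runs succeed.
\end{remark}

\begin{remark}
Theorem $\ref{main}$ also solves a kernel system $(\mb H+\lambda\mb I)\mb w=\mb y$, with $\mb H\succeq\mb 0$ and $\lambda>0$, to relative error $\eps$. Here $\mb K=\mb H/\lambda$ and $\Gamma=\sum_j\ln(1+\mu_j^2/\lambda^2)$, where the $\mu_j$ are the eigenvalues of $\mb H$. Eigenvalues below $\lambda$ enter quadratically. They enter linearly in the quantity $\sum_j\mu_j/(\mu_j+\lambda)$ that governs Nystr\"om approximation {\rm\cite{mm}}.
\end{remark}

\subsection{The algorithm for the case $\lambda=0$}

Started from $\mb x^0=\mb 0$, the RDK algorithm (for consistent systems) and the RTK algorithm (for inconsistent ones) converge to
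$$\mb x_\star=\mb A^\dag\mb b-(\mb A^\top\mb A)^\dag\mb c .$$
We obtain this vector from a logarithmic number of regularized systems, by iterated Tikhonov regularization with the null space component removed.

\begin{theorem}\label{zero}
Let $\mb A$ have rank $r\ge1$, let $0<\eps\le1/2$, and suppose that a number $0<\sigma\le\sigma_{\min}(\mb A)$ is given. For arbitrary $\mb b$ and $\mb c$, one can compute $\mb x$ such that, with probability at least $9/10$,
$$\|\mb x-\mb x_\star\|_2\le\eps\chi,\qquad\chi=\frac{\|\mb b\|_2}{\sigma}+\frac{\|\mb c\|_2}{\sigma^2},$$
from an expected number $\tO\big(r\eps^{-2}\ln(1+\|\mb A\|_2^2/\sigma^2)\big)$ of rows and columns.
\end{theorem}

\begin{proof}
Take $\lambda=\sigma^2$, so that $\Gamma_\lambda\le r\ln(1+\|\mb A\|_2^2/\sigma^2)$. Let $\mb T=\lambda(\mb A^\top\mb A+\lambda\mb I)^{-1}$ and $\bm\Pi=\mb I-\mb A^\dag\mb A$. Diagonalizing $\mb A^\top\mb A$ shows that $\|\mb T^j-\bm\Pi\|_2\le2^{-j}$ and $\mb x_\star=\sum_{j\ge0}(\mb T^j-\bm\Pi)\mb x_\lambda$. By (\ref{emb}) and (\ref{basic}), $\|\mb x_\lambda\|_2\le\|\mb M^{-1}\mb f\|_2/\sigma\le\chi$. Choose $q=O(\ln(1/\eps))$ with $(q+2)2^{-q}\le\eps/2$. Then
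$$\Big\|\mb x_\star-\sum_{j=0}^{q-1}(\mb T^j-\mb T^q)\mb x_\lambda\Big\|_2\le(q+2)2^{-q}\chi\le\eps\chi/2 .$$

We use Theorem \ref{main} and Remark \ref{median} $q+1$ times, each with accuracy $\eps'=\eps/(8q(q+1))$ and failure probability $1/(10(q+1))$. The first call gives $\mb y^0$ with $\|\mb y^0-\mb x_\lambda\|_2\le\eps'\chi$. For $j\in[q]$, the call with $(\mb 0,-\lambda\mb y^{j-1})$ in place of $(\mb b,\mb c)$ gives $\mb y^j$ with $\|\mb y^j-\mb T\mb y^{j-1}\|_2\le\eps'\|\mb y^{j-1}\|_2$. Since $\|\mb T\|_2\le1$, induction yields
$$\|\mb y^j-\mb T^j\mb x_\lambda\|_2\le\big((1+\eps')^{j+1}-1\big)\chi\le2(q+1)\eps'\chi .$$
So $\mb x=\sum_{j=0}^{q-1}(\mb y^j-\mb y^q)$ has error at most $\eps\chi/2+4q(q+1)\eps'\chi=\eps\chi$.
\end{proof}

\section{Lower bounds}

In this section an algorithm knows $\mb b$, $\mb c$ and $\lambda$, and learns about $\mb A$ only by adaptively querying single entries. Its memory and computation are unrestricted. Suppose that on every matrix of a class it succeeds with probability at least $9/10$ and makes at most $Q/5$ queries in expectation. Stopping it after $Q$ queries leaves a success probability of at least $7/10$. For any distribution on the class, we may then fix its random choices. It is therefore enough to treat deterministic algorithms that make at most $Q$ queries and succeed with probability at least $7/10$ on a random matrix.

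\begin{theorem}\label{low}
Let $r\ge1$, $0<\eps\le1/8$, $g=\lfloor1/(32\eps^2)\rfloor$ and $rg\le m\le n$. Let $\mb b$ be the indicator vector of $[rg]$ and $\mb c=\mb 0$. Consider the $m\times n$ matrices with exactly $r$ nonzero entries, all equal to $\pm1$ and lying in distinct rows and columns. Let the target $\bar{\mb x}$ be either $\mb x_\lambda$ with $\lambda=1$, or $\mb x_\star$. An algorithm that achieves $\|\mb x-\bar{\mb x}\|_2\le\eps\|\mb b\|_2$ with probability at least $9/10$ on each of these matrices reads $\Omega((m+n)r/\eps^2)$ entries in expectation on one of them.
\end{theorem}

\begin{proof}
Split $[rg]$ into $r$ groups of $g$ rows. Place one nonzero in a uniformly random row of each group, using uniformly random distinct columns and independent random signs. Note that $g\ge2$, so $n\ge2r$. Suppose that $Q\le rgn/512$.

Fix a group and condition on the nonzeros of the other groups. The remaining nonzero is uniform over $g(n-r+1)\ge gn/2$ positions, and until it is found the queries follow a fixed sequence. So it is found within the first $gn/32$ queries to its group with probability at most $1/16$. At most $r/16$ groups receive more than $gn/32$ queries. The expected number of nonzeros found is thus at most $r/8$. With probability at least $3/4$, at least $r/2$ of them are not found.

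Now condition on all positions and on the answers to the queries. The output is then fixed, and the signs of the nonzeros not found are independent and uniform. In the column of each nonzero, $\bar{\mb x}$ equals the sign of that nonzero times $1/2$ (for $\mb x_\lambda$) or times $1$ (for $\mb x_\star$). At least one of the two signs therefore gives an error of at least $1/2$ in that coordinate. With conditional probability at least $1/2$, this happens for at least half of the nonzeros not found. So with probability at least $3/8>3/10$,
$$\|\mb x-\bar{\mb x}\|_2^2\ge r/16>\eps^2rg=\eps^2\|\mb b\|_2^2 .$$
This contradiction shows that $Q>rgn/512$.
\end{proof}

\begin{remark}
For $\lambda=1$ these matrices have $d_\lambda=r/2$ and $\Gamma_\lambda=r\ln2$, and $(\ref{goal})$ implies $\|\mb x-\mb x_\lambda\|_2\le\eps\|\mb b\|_2$. Replacing $(\mb A,\mb b,\mb 0)$ by $(-\mb A^\top,\mb 0,-\mb b)$ exchanges $\mb x_\lambda$ and $\mb z_\lambda$, which extends the lower bound for $(\ref{goal})$ to $m>n$. Hence, for $1\lesssim\Gamma_\lambda\lesssim\eps^2\min\{m,n\}$, Theorem $\ref{main}$ is tight up to logarithmic factors, both in rows and columns and in entries. The leading term $\bar d\,\eps^{-2}$ of its variant is tight up to a constant.
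\end{remark}

\begin{remark}
All nonzero singular values of these matrices equal one, so the factor $r\eps^{-2}$ in Theorem $\ref{zero}$ is necessary. When the row and column norms are given, {\rm RDK} reaches the same accuracy on them in $O(r\ln(1/\eps))$ iterations {\rm\cite{dusun}}. Without the norms, every algorithm needs $\Omega(r/\eps^2)$ rows and columns.
\end{remark}

The last theorem explains why $\mb z$ must be a separate output in (\ref{goal}).

\begin{theorem}\label{obj}
Let $n\ge800$, and consider the $n\times n$ matrices of rank at most two with entries in $\{0,1,n\}$, for which $\Gamma_1=O(\ln n)$. An algorithm that, on each of them and with probability at least $9/10$, returns $\mb x$ minimizing $\|\mb A\mb x-\mb e_1\|_2^2+\|\mb x\|_2^2$ within a factor of two reads $\Omega(n^2)$ entries in expectation on one of them.
\end{theorem}

\begin{proof}
Let $\mb A=\mb e_1\mb 1^\top+n\,\mb e_i\mb e_j^\top$, where $\mb 1$ is the vector of ones and $i\ne1$ and $j$ are independent and uniform. The vector $(\mb 1-\mb e_j)/n$ has objective value $1/n$. A successful output therefore satisfies
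$$\|\mb x\|_2^2\le2/n,\qquad\mb 1^\top\mb x\ge1-\sqrt{2/n},\qquad|x_j|\le\sqrt2\,n^{-3/2}.$$
Let $\mathcal T=\{k:|x_k|>\sqrt2\,n^{-3/2}\}$. Then $\sum_{k\in\mathcal T}x_k\ge1-2\sqrt{2/n}\ge0.9$, and the Cauchy--Schwarz inequality gives $|\mathcal T|\ge0.4n$. Success thus requires both $|\mathcal T|\ge0.4n$ and $j\notin\mathcal T$. Except with probability $Q/(n(n-1))$, the entry $(i,j)$ is not queried, and the output is the fixed vector returned on the matrix $\mb e_1\mb 1^\top$. Hence $7/10\le0.6+Q/(n(n-1))$, that is, $Q\ge n(n-1)/10$.
\end{proof}

\section{Concluding remarks}

We have shown that the regularized extended normal equations can be solved in the sense of (\ref{goal}), for every matrix and without preprocessing, from $\tO((1+\Gamma_\lambda)/\eps^2)$ rows and columns. This is optimal up to logarithmic factors in the range of Theorem \ref{low}. For the unregularized equations with equal and known nonzero singular values, our results determine what the norms used by RDK and RTK are worth. With them $O(r\ln(1/\eps))$ rows and columns suffice. Without them the worst-case number for large matrices is $r/\eps^2$, up to logarithmic factors.

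The results are theoretical. We have not optimized the constants or the powers of $L$, analyzed rounding errors, or run experiments. Two questions remain open. One is whether $\Gamma_\lambda$ can be replaced by $d_\lambda$ throughout, which would remove the logarithmic dependence on $\|\mb A\|_2$. The other is how many rows and columns are needed when, as in RDK and RTK, only a constant number of vectors can be stored.

\begin{thebibliography}{99}

\bibitem{acw} H.~Avron, K.~L. Clarkson, and D.~P. Woodruff.
Sharper bounds for regularized data fitting. In {\em APPROX/RANDOM}, 2017.

\bibitem{bcw} A.~Bakshi, N.~Chepurko, and D.~P. Woodruff.
Robust and sample optimal algorithms for PSD low rank approximation. In {\em FOCS}, 2020.

\bibitem{bs} J.~L. Bentley and J.~B. Saxe.
Decomposable searching problems I. Static-to-dynamic transformation. {\em J. Algorithms}, 1(4):301--358, 1980.

\bibitem{calandra} H.~Calandra, S.~Gratton, E.~Riccietti, and X.~Vasseur.
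On iterative solution of the extended normal equations. {\em SIAM J. Matrix Anal. Appl.}, 41(4):1571--1589, 2020.

\bibitem{cjst} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian.
Variance reduction for matrix games. In {\em NeurIPS}, 2019.

\bibitem{cchlw} N.~Chepurko, K.~L. Clarkson, L.~Horesh, H.~Lin, and D.~P. Woodruff.
Quantum-inspired algorithms from randomized numerical linear algebra. In {\em ICML}, 2022.

\bibitem{chiu} J.~Chiu and L.~Demanet.
Sublinear randomized algorithms for skeleton decompositions. {\em SIAM J. Matrix Anal. Appl.}, 34(3):1361--1383, 2013.

\bibitem{chw} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff.
Sublinear optimization for machine learning. {\em J. ACM}, 59(5):23, 2012.

\bibitem{cmp} M.~B. Cohen, C.~Musco, and J.~Pachocki.
Online row sampling. In {\em APPROX/RANDOM}, 2016.

\bibitem{ds} M.~Derezi\'nski and A.~Sidford.
Approaching optimality for solving dense linear systems with low-rank structure. {\em arXiv:2507.11724}, 2025.

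\bibitem{dkm} P.~Drineas, R.~Kannan, and M.~W. Mahoney.
Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. {\em SIAM J. Comput.}, 36(1):132--157, 2006.

\bibitem{dusun} K.~Du and X.-H. Sun.
Randomized double and triple Kaczmarz for solving extended normal equations. {\em arXiv:2010.14253}, 2020.

\bibitem{fkv} A.~Frieze, R.~Kannan, and S.~Vempala.
Fast Monte-Carlo algorithms for finding low-rank approximations. {\em J. ACM}, 51(6):1025--1041, 2004.

\bibitem{gst} A.~Gily\'en, Z.~Song, and E.~Tang.
An improved quantum-inspired algorithm for linear regression. {\em Quantum}, 6:754, 2022.

\bibitem{ms} T.~Mulders and A.~Storjohann.
Rational solutions of singular linear systems. In {\em ISSAC}, 2000.

\bibitem{mm} C.~Musco and C.~Musco.
Recursive sampling for the Nystr\"om method. In {\em NeurIPS}, 2017.

\bibitem{mw} C.~Musco and D.~P. Woodruff.
Sublinear time low-rank approximation of positive semidefinite matrices. In {\em FOCS}, 2017.

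\bibitem{sv} T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence. {\em J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{tropp11} J.~A. Tropp.
Freedman's inequality for matrix martingales. {\em Electron. Commun. Probab.}, 16:262--270, 2011.

\bibitem{tropp12} J.~A. Tropp.
User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{ww} J.~Weare and R.~J. Webber.
Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver. {\em arXiv:2309.17270}, 2023.

\bibitem{zf} A.~Zouzias and N.~M. Freris.
Randomized extended Kaczmarz for solving least squares. {\em SIAM J. Matrix Anal. Appl.}, 34(2):773--793, 2013.

\end{thebibliography}
\end{document}
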